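# On the Query Cost of ADMM with Predicted Proximal Operators: A Lower Bound for Small Accumulated Errors and a Polylogarithmic Scheme for Many Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence analysis of STEP-GP and LGP controls ADMM for the sharing problem through the sum of the errors made in predicting the agents' replies. This note shows that, in the worst case, keeping this sum small requires almost every query. For any number $n$ of agents and any horizon $K\ge10$, we construct a random instance with smooth, strongly convex costs on $\mathbb R^3$. On it, any protocol with expected accumulated error $\delta$ makes at least $(1-C\delta)nK$ queries in expectation, where $C$ is absolute. Plain ADMM makes $nK$.

Following the trajectory is much cheaper. For arbitrary closed convex costs on $\mathbb R^p$, if the ADMM run stays in a known unit ball, then $(2\log_2(2K)/\delta)^{O(p^2)}\log_2^2(2n)$ queries per agent determine its first $K$ iterates to within $\delta$. The state has dimension $np$, yet the exponent depends only on $p$. This scheme uses exact replies, queries off the trajectory and unrestricted computation. All norms are root mean squares over the agents.

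## 1. Introduction

A coordinator that solves the sharing problem by the Alternating Direction Method of Multipliers (ADMM) queries the proximal operator of every agent at every iteration. Stathopoulos and Jones [2] proposed to skip queries by estimating the replies from earlier ones. STEP-GP [3] estimates them with a Gaussian process, LGP [4] adds quantization, and [5] designs joint querying rules.

Duarte, Nghiem and Wei [1] analyze these methods by keeping the mean square error of the replies at iteration $k$ below a threshold $\psi^k$. The expected residual then contracts, up to an additive term proportional to $\sqrt{\psi^k}$. Their guarantee thus depends on the accumulated error, as in the classical theory of inexact ADMM [6]. It does not say how many queries are saved.

Our first result limits every method analyzed in this way. On a strongly convex instance with $p=3$, an expected accumulated error $\delta$ allows at most a fraction $C\delta$ of the queries to be saved (Theorem 1). This holds for any predictor, querying rule and quantizer, even if the coordinator may query wherever it likes. The instance depends on the horizon $K$, and the bound is informative when $\delta$ is a small fraction of the initial distance to the solution.

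Our second result shows that the obstacle is the error criterion. For fixed $p$ and $\delta$, a number of exact queries per agent that is polylogarithmic in $K$ and $n$ reproduces $K$ iterations of a bounded run to accuracy $\delta$ (Theorem 2). No smoothness, strong convexity or statistical model is assumed, but computation is not counted. The main point is the dependence on $n$. Because the agents interact only through a price in $\mathbb R^p$, the dimension $np$ of the state never enters an exponent.

The closest published lower bounds that we know, those of Woodworth and Srebro [7], concern minimization with proximal oracles in high dimension. In fixed dimension, cutting-plane methods minimize with logarithmically many queries [8], so Theorem 1 needs a different source of difficulty. Its proof combines the hidden-bump technique [8] with the spiral of Douglas–Rachford iterations on two lines [9]. The proof of Theorem 2 borrows four ideas:

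- the lifting of monotone graphs [10, 11];
- the recurrence of nonexpansive orbits [12];
- covering arguments for matrices of low approximate rank [13];
- barycentric spanners [14].

Section 2 collects standard facts and Section 3 defines the query model. Section 4 proves the lower bound and Section 5 proves the upper bound.

## 2. Preliminary Results

### 2.1. Moreau Envelopes

For a closed proper convex function $f$, let $E_f(z)=\min_x\{f(x)+\frac12|x-z|^2\}$. The following facts are in [15]. We have $\nabla E_f=I-\operatorname{prox}_f$ and $E_f^*=f^*+\frac12|\cdot|^2$. Both $\operatorname{prox}_f$ and $\nabla E_f$ are firmly nonexpansive. If $x=\operatorname{prox}_f(z)$, then $z-x\in\partial f(x)$.

**Lemma 1.** *Let $E$ be smooth, with $aI\preceq\nabla^2E\preceq(1-a)I$ for some $a>0$. Then $E=E_f$ for a smooth, strongly convex $f$ with Lipschitz gradient.*

*Proof:* The Hessian of $E^*-\frac12|\cdot|^2$ lies between $\frac a{1-a}I$ and $\frac{1-a}aI$. Let $f$ be the conjugate of this function. □

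### 2.2. Convex Geometry

- **Fact 1** (Grünbaum [16]): A closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume.
- **Fact 2**: A ball of radius $R$ in a normed space of dimension $d$ can be covered by at most $(1+2R/s)^d$ balls of radius $s$.
- **Fact 3** (cf. [14]): A nonempty bounded subset of $\mathbb R^p$ contains at most $p+1$ points of which all its points are affine combinations with coefficients in $[-2,2]$.

For Fact 3, work in the affine hull, choose a simplex with vertices in the set and at least half the supremal volume, and apply Cramer's rule.

## 3. Problem Formulation

The sharing problem is

$$\text{minimize}\quad\sum_{i=1}^nf_i(x_i)+h\Big(\sum_{i=1}^nx_i\Big),\qquad x_i\in\mathbb R^p.$$

All functions are closed, proper and convex, and the coordinator knows only $h$. We scale the costs so that the ADMM penalty is $\rho=1$.

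For $z=(z_1,\dots,z_n)$, let $\bar z$ be the mean of the $z_i$ and let $\tilde z_i=z_i-\bar z$. We write $\operatorname{av}_i$ for the average over agents, and set

$$\langle z,z'\rangle=\operatorname{av}_i z_i\cdot z_i',\qquad\|z\|^2=\langle z,z\rangle.$$

Let $h_n(v)=h(nv)/n$ and $G=I-\operatorname{prox}_{h_n}$. The iteration of [1] is

$$\begin{aligned}\bar y^{k+1}&=\operatorname{prox}_{h_n}(\bar x^k+u^k),& z_i^k&=x_i^k-\bar x^k+\bar y^{k+1}-u^k,\\ x_i^{k+1}&=z_i^k-\beta_i^k,& u^{k+1}&=u^k+\bar x^{k+1}-\bar y^{k+1},\end{aligned}$$

where $\beta_i^k$ is the coordinator's estimate of $\nabla E_{f_i}(z_i^k)$. Averaging the formula for $z_i^k$ gives $u^{k+1}=-\bar\beta^k$. Hence

$$z_i^{k+1}=z_i^k-\beta_i^k-G(\bar z^k-2\bar\beta^k).\tag{1}$$

We regard $z^k$ as the state. The prediction error is $e_i^k=\beta_i^k-\nabla E_{f_i}(z_i^k)$, and a run is *exact* if all errors vanish.

A *query* sends one point of $\mathbb R^p$ to one agent, which returns the gradient of $E_{f_i}$ there. In the lower bound, the reply may also include the value and all higher derivatives. A *protocol* chooses its queries and estimates adaptively, possibly at random, and may query any point at any time. STEP-GP and LGP are protocols in this sense. We denote the total number of queries by $N$.

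## 4. Lower Bound under a Small Accumulated Error

### 4.1. Preliminaries

The hard instance makes ADMM spiral inward in a plane, so that its iterates are about $K^{-1/2}$ apart from one another. A third coordinate hides an independent error of order $1/K$ near each iterate.

Fix $K\ge10$, and put $\kappa=1/K$ and $\theta=\sqrt\kappa$. Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and call the first component the *planar part*.

**Local costs.** Fix a smooth function $\varphi$ that equals $1$ on $[-\frac12,\frac12]^3$ and has compact support in $(-1,1)^3$. With independent uniform signs $\sigma_{i\nu}$, define

$$\Phi_i(y)=\sum_{\nu\in\mathbb Z^3}\sigma_{i\nu}\,(y_3-\nu_3)\,\varphi(y-\nu).$$

At most eight terms are nonzero near any point. So an absolute constant $C_0$ bounds both $|\nabla\Phi_i|$ and the operator norm of $\nabla^2\Phi_i$. Set

$$c=\frac1{4\cdot300^2C_0},\qquad Q=\operatorname{diag}(\kappa,1-\kappa,\tfrac12),\qquad S=300\operatorname{diag}(\theta^{-1},\theta^{-1},\kappa^{-1}),$$

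$$\Psi_i(z)=c\kappa^2\Phi_i(Sz),\qquad E_i(z)=\tfrac12z^\top Qz+\Psi_i(z).$$

Then $|\nabla\Psi_i|\le\kappa/1200$, and the planar part of $\nabla\Psi_i$ has norm at most $\theta\kappa/1200$. Also $\pm\nabla^2\Psi_i\preceq\frac14\operatorname{diag}(\kappa,\kappa,1)$, so

$$\tfrac34\kappa I\preceq\nabla^2E_i\preceq(1-\tfrac34\kappa)I.\tag{2}$$

Lemma 1 gives a cost $f_i$ with $E_{f_i}=E_i$.

**Shared cost.** Let $\lambda=e^{-2\kappa+\mathrm i\theta}$ and $\varrho=(2\lambda-1)/(1-2\kappa)$. Since $0<2e^{-2\kappa}-1\le(1-2\kappa)^2$ and $\kappa\le1/10$,

$$|2\lambda-1|^2=(2e^{-2\kappa}-1)^2+4e^{-2\kappa}(1-\cos\theta)\le(1-2\kappa)^4+2\kappa<(1-2\kappa)^2.$$

Thus $|\varrho|<1$. Let $R(w,t)=(\varrho w^*,0)$, where $w^*$ is the complex conjugate. This is a symmetric real-linear map of norm less than $1$. We take $G=(I-R)/2$, which corresponds to the positive definite quadratic $h_n(v)=\frac12v^\top G(I-G)^{-1}v$.

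**Dynamics.** All agents start at $z_i^0=(\frac12,0,0)$. Write $\beta_i^k=Qz_i^k+d_i^k$, so that $d_i^k=e_i^k+\nabla\Psi_i(z_i^k)$. Equation (1) becomes

$$\bar z^{k+1}=\tfrac12\big(I+R(I-2Q)\big)\bar z^k-R\bar d^k,\qquad\tilde z_i^{k+1}=(I-Q)\tilde z_i^k-\tilde d_i^k.\tag{3}$$

On the plane, $I-2Q$ is the map $w\mapsto(1-2\kappa)w^*$. The first matrix in (3) therefore multiplies the planar part by $\lambda$ and the third coordinate by $\frac12$.

**Lemma 2.** *For every choice of signs, the exact ADMM map is a contraction with factor $1-3/(4K)$. Its fixed point has norm at most $1/1200$, and the exact run satisfies $\|z^k\|\le\frac12$ for all $k$.*

*Proof:* The exact map is the average of the identity and a composition of two maps. The first is $z_i\mapsto z_i-2\nabla E_i(z_i)$, which is $(1-\frac32\kappa)$-Lipschitz by (2). The second applies $R$ to the mean and fixes the deviations, so it is nonexpansive. This gives the contraction factor.

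With $e^k=0$, equation (3) gives $\|z^{k+1}\|\le(1-\kappa)\|z^k\|+\kappa/1200$, which implies the other claims. □

### 4.2. Separation of the Iterates

A protocol could use its errors to steer the run toward points it has already queried. We show that small errors cannot do so.

Let $w_i^k$ be the planar part of $z_i^k$. Call a pair $(i,k)$ with $0\le k<K$ *regular* if every interval $J\subseteq\{0,\dots,K-1\}$ containing $k$ satisfies

$$\sum_{j\in J}\big(|e_i^j|+|\bar e^j|\big)\le\frac{\kappa|J|}{1024}.$$

**Lemma 3.** *At most $4096\,nK\sum_{j<K}\|e^j\|$ pairs are irregular. If $(i,k)$ is regular and $k<l<K$, then $|w_i^l-w_i^k|\ge\theta/64$.*

*Proof:* For fixed $i$, cover the irregular times by intervals that violate the definition. A minimal subcover covers each time at most twice. So there are at most $2048K\sum_j(|e_i^j|+|\bar e^j|)$ irregular times. Summing over $i$ proves the first claim.

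Now let $(i,k)$ be regular, and put $m=l-k$ and $c_0=1/512$. Let $\varepsilon^j$ be the sum of the norms of the planar parts of $d_i^j$ and $\bar d^j$. Then $\varepsilon^j\le|e_i^j|+|\bar e^j|+\kappa/1024$. Regularity gives

$$\sum_{j<K}\varepsilon^j\le c_0,\qquad\sum_{j=k}^{l-1}\varepsilon^j\le c_0\kappa m,\qquad\varepsilon^{k-1}\le2c_0\kappa,$$

where $\varepsilon^{-1}=0$. For the mean, (3) yields

$$|\bar w^k|\ge\tfrac12e^{-2}-c_0>\tfrac1{16},\qquad|\bar w^l-\lambda^m\bar w^k|\le c_0\kappa m.$$

The real and imaginary parts of $\tilde w_i^j$ start at zero, and their linear multipliers in (3) are $1-\kappa$ and $\kappa$. Both therefore stay within $c_0$ of zero. It follows that the real part changes by at most $2c_0\kappa m$ between times $k$ and $l$. The imaginary part at time $j$ has modulus at most $\kappa c_0+\varepsilon^{j-1}$. This is at most $3c_0\kappa$ at time $k$ and at most $2c_0\kappa m$ at time $l$. Altogether,

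$$|w_i^l-w_i^k|\ge\frac{|\lambda^m-1|}{16}-8c_0\kappa m.$$

Since $\kappa m\le1$, we have $|\lambda^m-1|\ge1-e^{-2\kappa m}\ge\kappa m/2$. The right side above is therefore at least $|\lambda^m-1|/32$.

If $m\theta\ge1$, then $|\lambda^m-1|\ge\kappa m/2\ge\theta/2$. Otherwise $\lambda^m$ lies on the ray of angle $m\theta<1$, and $|\lambda^m-1|\ge\sin m\theta\ge\theta/2$. □

### 4.3. Lower Bound on the Number of Queries

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $K\ge10$, every protocol run on the instance of Section 4.1 satisfies*

$$\mathbb E[N]\ \ge\ nK\Big(1-C\,\mathbb E\sum_{k<K}\|e^k\|\Big).$$

*The expectations are over the signs and the randomness of the protocol.*

*Proof:* We may assume that $N$ is almost surely finite. The reply of agent $i$ at a point $z'$ depends only on the signs $\sigma_{i\nu}$ with $|\nu-Sz'|_\infty<1$. Reveal these signs whenever such a query is made.

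Condition on the protocol's random seed and on all revealed signs. This fixes every query, every $\beta^k$ and every $z^k$. The unrevealed signs remain independent and uniform.

For a pair $(i,k)$, let $\nu$ be a lattice point nearest to $Sz_i^k$, with ties broken by a fixed rule. Call the pair *blind* if $\sigma_{i\nu}$ is unrevealed. On $[-\frac12,\frac12]^3$ we have $\varphi=1$ and $\nabla\varphi=0$. Hence $\sigma_{i\nu}$ enters $\partial_3E_i(z_i^k)$ with coefficient exactly $300c\kappa$. For a blind pair, the conditional expectation of $|e_i^k|$ is thus at least $300c\kappa$. Therefore

$$\mathbb E[\#\text{blind pairs}]\le\frac{nK}{300c}\,\mathbb E\sum_{k<K}\|e^k\|.$$

To each pair $(i,k)$ that is regular and not blind, assign a query $z'$ to agent $i$ that revealed its sign. Then $|Sz_i^k-Sz'|_\infty<\frac32$. If $(i,k)$ and $(i,l)$ were assigned the same query, we would have

$$|w_i^k-w_i^l|<\frac{3\sqrt2\,\theta}{300}<\frac\theta{64},$$

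contrary to Lemma 3. So $N\ge nK-\#\text{irregular}-\#\text{blind}$. The theorem follows with $C=4096+1/(300c)$. □

The querying rules of [1] are designed to ensure $\mathbb E\sum_i|e_i^k|^2\le\psi^k$. Theorem 1 shows what this guarantee costs.

**Corollary 1.** *On the same instance, suppose that $\mathbb E\sum_i|e_i^k|^2\le\psi^k$ for $k<K$, with deterministic thresholds. Let $a=1-3/(4K)$ be the contraction factor in Lemma 2. Then*

$$\mathbb E[N]\ge nK\Big(1-4C\sum_{k<K}a^{K-1-k}\sqrt{\psi^k/n}\Big).$$

*Proof:* Jensen's inequality gives $\mathbb E\|e^k\|\le\sqrt{\psi^k/n}$, and Bernoulli's inequality gives $a^K\ge\frac14$. □

The discounted sum has the form of the error term obtained by unrolling the residual recursion of [1]. When that term is small, almost every agent-iteration pair costs a query.

### 4.4. Remark on the Scope

As the accumulated error tends to zero, the lower bound matches the $nK$ queries of plain ADMM. It concerns a horizon comparable to the contraction time $1/(1-a)$. It makes no claim about much longer horizons on the same instance, or about large error budgets.

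The random costs are convex for every choice of signs, and they are not Gaussian. A Gaussian process predictor applied to them must either make the stated number of queries or have true errors above its thresholds.

## 5. Following the Trajectory with Few Queries per Agent

### 5.1. Preliminaries

All runs in this section are exact. Shifting the index of $x$ by one, write

$$x_i^k=\operatorname{prox}_{f_i}(z_i^k),\qquad g^k=z^k-x^k,\qquad\pi^k=G(\bar x^k-\bar g^k).$$

We call $\pi^k$ the price. By (1),

$$z_i^{k+1}=x_i^k-\pi^k,\qquad g_i^k=z_i^k-z_i^{k+1}-\pi^k.\tag{4}$$

**Lemma 4.** *Any two runs with the same $h$, and possibly different local costs, satisfy*

$$\|z^{k+1}-z'^{\,l+1}\|^2\le\|z^k-z'^{\,l}\|^2-2\langle x^k-x'^{\,l},g^k-g'^{\,l}\rangle.\tag{5}$$

*Proof:* Let $\Delta$ denote the difference between the two steps. Firm nonexpansiveness of $G$ gives $\Delta\pi\cdot(\Delta\bar x-\Delta\bar g)\ge|\Delta\pi|^2$. By (4), the squared distance decreases by

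$$2\langle\Delta x,\Delta g\rangle+\|\Delta g\|^2+2\Delta\bar x\cdot\Delta\pi-|\Delta\pi|^2\ \ge\ 2\langle\Delta x,\Delta g\rangle+\operatorname{av}_i|\Delta g_i+\Delta\pi|^2.\qquad\square$$

If the local costs coincide, the inner product in (5) is nonnegative by monotonicity. So the ADMM map is nonexpansive.

Fix a known center $z^\circ$. A run is *admissible* if $\|z^k-z^\circ\|\le1$ for all $k\ge0$. For example, this holds with $z^\circ=z^0$ if there is a fixed point within distance $\frac12$ of $z^0$. Other radii follow by scaling. For two admissible runs, telescoping (5) gives

$$\sum_{t<T}\langle x^{k+t}-x'^{\,l+t},g^{k+t}-g'^{\,l+t}\rangle\le2\quad\text{for all }k,l,T.\tag{6}$$

Let $\Omega$ be the set of admissible runs of all local costs that are consistent with the replies received so far. It shrinks as queries are made, and it is closed under time shifts.

**Lifting.** First query each agent at $z_i^\circ$, obtaining $(x_i^\circ,g_i^\circ)$. The *lift* of a pair $(x,g)$ of agent $i$ is

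$$\big(1,\ x-x_i^\circ,\ g-g_i^\circ,\ (x-x_i^\circ)\cdot(g-g_i^\circ)\big)\in\mathbb R^{2p+2}.$$

On this space define

$$B\big((m,X,Y,q),(m',X',Y',q')\big)=mq'+m'q-X\cdot Y'-X'\cdot Y.$$

Then $|B(\xi,\xi')|\le|\xi||\xi'|$, and the value of $B$ on two lifts is $(x-x')\cdot(g-g')$.

For a consistent cost and $z=x+g$ with $x=\operatorname{prox}_{f_i}(z)$, monotonicity gives

$$|x-x_i^\circ|^2+|g-g_i^\circ|^2\le|z-z_i^\circ|^2.\tag{7}$$

In particular, the lift has norm at most $2n$ when $|z-z_i^\circ|\le\sqrt n$.

Given a length $M$, a run $\omega\in\Omega$ and a set $J\subseteq\{0,\dots,M-1\}$, let $\xi_i(\omega,J)$ be $1/M$ times the sum of the lifts of $(x_i^k,g_i^k)$ over $k\in J$. For the full set $J$, write $\zeta_i(\omega)$. Summing (6) over $2M-1$ diagonals gives

$$\operatorname{av}_iB\big(\zeta_i(\omega),\zeta_i(\omega')\big)\le4/M.\tag{8}$$

### 5.2. Recurrence Independent of the Number of Agents

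A direct pigeonhole argument in $\mathbb R^{np}$ would lose a factor exponential in $n$. The next lemma avoids this loss.

**Lemma 5.** *Let $0<\epsilon\le1$ and $\gamma=(\epsilon/10)^{16p+14}$. For any two admissible runs and any $M\ge1$, there is a set $I\subseteq\{0,\dots,M-1\}$ with $|I|\ge\gamma M$ on which each run has diameter at most $\epsilon$.*

*Proof:* We show that, on a suitable set of times, the matrix of squared distances is close to a matrix of rank $O(p)$.

For the first run, put

$$F_l=\operatorname{av}_if_i(x_i^l),\qquad D_{kl}=F_l-F_k-\langle g^k,x^l-x^k\rangle\ge0.$$

Note that $D_{kl}+D_{lk}=\langle x^k-x^l,g^k-g^l\rangle$.

Fix $l<l'$. By (4), the three vectors $z^{l+1}-z^{l'+1}$, $x^l-x^{l'}$ and $\Gamma=\sum_{k=l+1}^{l'}g^k$ have the same deviations from their means. Hence

$$\|z^{l+1}-z^{l'+1}\|^2=\langle\Gamma,x^l-x^{l'}\rangle-\bar\Gamma\cdot(\bar x^l-\bar x^{l'})+|\bar z^{l+1}-\bar z^{l'+1}|^2.$$

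Substituting $\langle g^k,x^l-x^{l'}\rangle=F_l-F_{l'}-D_{kl}+D_{kl'}$ gives

$$\|z^{l+1}-z^{l'+1}\|^2=(U_l-U_{l'})\cdot(V_l-V_{l'})-\sum_{k=l+1}^{l'}(D_{kl}-D_{kl'}),\tag{9}$$

where $U_l=(l,\sum_{k\le l}\bar g^k,\bar z^{l+1})$ and $V_l=(-F_l,\bar x^l,\bar z^{l+1})$ lie in $\mathbb R^{2p+1}$.

Add (9) to the same identity for the second run. Let $\Delta_{ll'}$ be the sum of the left sides, and let $A_{ll'}$ be the sum of the first terms on the right. Extended to all $l,l'$, the matrix $A$ is symmetric and has zero diagonal. Expanding the products shows that its rank is at most $d=8p+6$.

Put $s=\epsilon^2/3$ and $\nu=\lceil8/s\rceil\le25/\epsilon^2$. If $M<2\nu$, a singleton $I$ suffices. Otherwise, choose $\nu$ disjoint intervals in $\{0,\dots,M-2\}$, each of length $w=\lfloor(M-1)/\nu\rfloor\ge M/(2\nu)$.

Sum $D_{kl}+D'_{kl}$ over all $k,l$ lying in a common interval. By (6), applied to each run and its shifts by $1,\dots,w-1$, the total is at most $4w$. Some interval $\mathcal W$ therefore contributes at most $4w/\nu$. At least half of its indices $l$ satisfy

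$$\sum_{k\in\mathcal W}(D_{kl}+D'_{kl})\le8/\nu\le s.$$

Restrict both matrices to these indices. Then (9) gives $|\Delta_{ll'}-A_{ll'}|\le s$. Since $\Delta_{ll'}\le8$, the rows of $A$ have supremum norm at most $9$. They lie in a space of dimension at most $d$, so Fact 2 covers them by $(55/\epsilon^2)^d$ balls of radius $s$.

If rows $l$ and $l'$ lie in the same ball, then $|A_{ll'}|=|A_{ll'}-A_{l'l'}|\le2s$, and so $\Delta_{ll'}\le\epsilon^2$. Let $I$ consist of the indices $l+1$ from the fullest ball. Then

$$|I|\ge\frac{M\epsilon^2}{100}\Big(\frac{\epsilon^2}{55}\Big)^d\ge\gamma M.\qquad\square$$

### 5.3. The Querying Policy

Fix $K\ge1$ and $0<\delta\le1$. Set

$$\epsilon=\frac{\delta}{7\log_2(2K)},\qquad C_p=128(p+1)^2,\qquad\eta=\frac{\gamma^2\epsilon^2}{32C_p},$$

with $\gamma$ as in Lemma 5. The policy has one stage for each power of two $M\le K$, in increasing order. If $\Omega$ becomes empty, it stops. We will show that stage $M$ begins with the invariant

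$$\operatorname{av}_i\big|B\big(\zeta_i(\omega),\zeta_i(\omega')\big)\big|\le28/M\quad\text{for all }\omega,\omega'\in\Omega.\tag{10}$$

For $M=1$, this follows from (7).

The bound (10) is only an average over agents. To query each agent separately, we split it into individual levels.

**Lemma 6.** *If (10) holds, there are functions $\ell_i:\Omega\to[1/M,\infty)$ such that, for all $\omega,\omega'\in\Omega$,*

$$\operatorname{av}_i\ell_i(\omega)\le C_p/M,\qquad\big|B\big(\zeta_i(\omega),\zeta_i(\omega')\big)\big|\le\ell_i(\omega)+\ell_i(\omega').$$

*Proof:* Write $\zeta_i(\omega)=(1,X_i,Y_i,q_i)$, and use primes for $\omega'$. Let $s_i=\frac12B(\zeta_i,\zeta_i)\ge0$ and $\Pi=\frac1M\sum_{k<M}\pi^k$. Then

$$B(\zeta_i,\zeta_i')=s_i+s_i'+(X_i-X_i')\cdot(Y_i-Y_i'),$$

and (4) gives $Y_i=(z_i^0-z_i^M)/M-\Pi-g_i^\circ$. Define

$$b_i(\omega,\omega')=(X_i-X_i')\cdot(\Pi'-\Pi),\qquad\tau_i(\omega)=s_i+\frac{|X_i|^2+|z_i^0-z_i^M|^2}{M}.$$

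It follows that

$$\big|B(\zeta_i,\zeta_i')-b_i(\omega,\omega')\big|\le\tau_i(\omega)+\tau_i(\omega').\tag{11}$$

By (7) and (8), $\operatorname{av}_i\tau_i\le7/M$. Thus (10) gives $\operatorname{av}_i|b_i|\le42/M$.

The mean prices $\Pi$ form a bounded subset of $\mathbb R^p$. Fact 3 provides at most $p+1$ runs $\omega_r$ such that every mean price is an affine combination of theirs, with coefficients in $[-2,2]$. Let $\alpha$ and $\alpha'$ be the coefficients for $\omega$ and $\omega'$. Expanding the inner products gives

$$b_i(\omega,\omega')=\sum_r\alpha_r'b_i(\omega,\omega_r)+\sum_r\alpha_rb_i(\omega',\omega_r)-\sum_{r,r'}\alpha_r\alpha'_{r'}b_i(\omega_r,\omega_{r'}).$$

Define

$$\ell_i(\omega)=\frac1M+\tau_i(\omega)+2\sum_r|b_i(\omega,\omega_r)|+2\sum_{r,r'}|b_i(\omega_r,\omega_{r'})|.$$

The identity and (11) prove the bound on $B$. Finally,

$$M\operatorname{av}_i\ell_i\le8+84(p+1)+84(p+1)^2\le C_p.\qquad\square$$

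The functions $\ell_i$ are fixed at the start of the stage. For each agent $i$ and each $L=2^j/M$ with $0\le j\le\lceil\log_2(nC_p)\rceil$, let $\mathcal E_{i,L}$ be the closed convex hull of $0$ and the vectors

$$\xi_i(\omega,J),\qquad\omega\in\Omega,\quad\ell_i(\omega)\le L,\quad J\subseteq\{0,\dots,M-1\}.$$

These compact sets can only shrink during the stage. Each of their points $(m,X,Y,q)$ has $0\le m\le1$, norm at most $2nm$, and $|X+Y|\le m\sqrt n$.

**Lemma 7.** *With at most*

$$e(2p+2)(112/\eta)^{2p+2}\ln(60n^2K/\eta)$$

*queries to agent $i$, the coordinator can ensure that $B(\xi,\xi)\ge-\eta L$ for all $\xi\in\mathcal E_{i,L}$.*

*Proof:* Write $\mathcal E=\mathcal E_{i,L}$ and $\mu=-\min_{\xi\in\mathcal E}B(\xi,\xi)$. Suppose that $\mu>\eta L$.

We first bound $B$ on $\mathcal E\times\mathcal E$. Lifts from a single run pair nonnegatively, so every generator satisfies $B(\xi,\xi)\le B(\zeta_i,\zeta_i)\le2L$. Applying the definition of $\mu$ to the midpoint of two generators gives $B(\xi,\xi')\ge-2\mu-2L$. The vectors $\zeta_i-\xi$ and $\zeta_i'-\xi'$ are generators too. Expanding $B(\zeta_i,\zeta_i')\le2L$ into four terms therefore gives $B(\xi,\xi')\le6\mu+8L$. By bilinearity,

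$$|B|\le6\mu+8L\le14\mu/\eta\quad\text{on }\mathcal E\times\mathcal E.$$

Put $t=\eta/112$ and $r=\eta/(20nK)$. Let $\mathcal F$ be the closed $r$-neighborhood of $\mathcal E$, and let $\chi$ be its centroid. Choose $\chi_0\in\mathcal E$ with $|\chi-\chi_0|\le r$, and choose $\xi\in\mathcal E$ with $B(\xi,\xi)=-\mu$. The point $\xi^*=(1-t)\xi+t\chi_0$ lies in $\mathcal E$ and satisfies

$$B(\xi^*,\xi^*)\le-(1-t)^2\mu+28t\mu/\eta\le-\mu/2\le-\eta/(2K).$$

Write $\xi^*=(m,X,Y,q)$. It is nonzero, so $0<m\le1$. Query agent $i$ at $z_i^\circ+(X+Y)/m$. Let $(x,g)$ be the resulting pair and $\hat a$ its lift. Then $|\hat a|\le2n$, and direct substitution gives

$$B(\xi^*,\hat a)=\frac{B(\xi^*,\xi^*)}{2m}-m\Big|x-x_i^\circ-\frac Xm\Big|^2\le-\frac\eta{4K}.$$

After this reply, monotonicity gives $B(\cdot,\hat a)\ge0$ on the new set $\mathcal E$. Hence $B(\cdot,\hat a)\ge-2nr=-\eta/(10K)$ on the new set $\mathcal F$.

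The old set $\mathcal F$ contains the body $(1-t)\xi+t\mathcal F$, whose centroid is within $r$ of $\xi^*$. At that centroid,

$$B(\cdot,\hat a)\le-\frac\eta{4K}+\frac\eta{10K}<-\frac\eta{10K}.$$

By Fact 1, the query removes at least a fraction $t^{2p+2}/e$ of the volume of $\mathcal F$.

Repeat while $\mu>\eta L$. The set $\mathcal F$ always contains a ball of radius $r$ and lies in a ball of radius $3n$. This bounds the number of repetitions as claimed. □

Stage $M$ applies Lemma 7 to every $i$ and $L$. Afterwards, take $\omega,\omega'\in\Omega$ and any $J$. Since $\ell_i\le nC_p/M$, we may choose the least $L$ in our list that is at least both $\ell_i(\omega)$ and $\ell_i(\omega')$. The midpoint $\xi_i=\frac12(\xi_i(\omega,J)+\xi_i(\omega',J))$ then satisfies

$$B(\xi_i,\xi_i)\ge-2\eta\big(\ell_i(\omega)+\ell_i(\omega')\big),\qquad\operatorname{av}_iB(\xi_i,\xi_i)\ge-\frac{4\eta C_p}M.\tag{12}$$

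This restores the invariant. For the full set $J$, (12) gives

$$B(\zeta_i,\zeta_i')\ge-s_i-s_i'-4\eta\big(\ell_i(\omega)+\ell_i(\omega')\big).$$

By (8), the negative parts of these numbers average to at most $(4+8\eta C_p)/M\le5/M$. Using (8) again, their absolute values average to at most $14/M$. A vector $\zeta_i$ of length $2M$ is the mean of two of length $M$, one for the run and one for its shift. So (10) holds for $2M$.

### 5.4. Upper Bound on the Trajectory Error

**Theorem 2.** *Let $n,p,K\ge1$ and $0<\delta\le1$, and let all costs be closed, proper and convex. With exact replies, the deterministic policy above makes at most*

$$\Big(\frac{2\log_2(2K)}\delta\Big)^{C'p^2}\log_2^2(2n)$$

*queries to each agent, where $C'$ is absolute. Afterwards, any two admissible runs whose local costs are consistent with the replies satisfy*

$$\|z^k-z'^{\,k}\|\le\|z^0-z'^{\,0}\|+\delta\qquad(0\le k\le K).$$

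*Proof:* There are at most $\log_2(2K)$ stages, each with at most $2+\log_2(nC_p)$ sets per agent. Also $1/\eta\le(10/\epsilon)^{O(p)}$. The query bound follows from Lemma 7.

Let $d(k)=\|z^k-z'^{\,k}\|$, and fix a stage $M$. Take $I$ from Lemma 5 and fix $k_0\in I$. For $t\ge0$, consider the $2|I|$ labelled states $z^{k+t}$ and $z'^{\,k+t}$ with $k\in I$. Let $W(t)$ be the mean squared distance between two independent uniform draws from them.

By nonexpansiveness, each state is within $\epsilon$ of its representative, $z^{k_0+t}$ or $z'^{\,k_0+t}$. Two draws come from different runs with probability $\frac12$. Minkowski's inequality therefore gives

$$\big|\sqrt{2W(t)}-d(k_0+t)\big|\le2\sqrt2\,\epsilon.\tag{13}$$

The mean lift of these states at agent $i$ is $(M/|I|)\xi_i$. Here $\xi_i$ is the midpoint in (12) for $J=I$ and the runs shifted by $t$. Averaging (5) over the two draws gives

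$$W(t+1)-W(t)\le-2\Big(\frac M{|I|}\Big)^2\operatorname{av}_iB(\xi_i,\xi_i)\le\frac{8\eta C_p}{\gamma^2M}=\frac{\epsilon^2}{4M}.$$

Thus $W(t)\le W(0)+\epsilon^2/2$ for $t\le2M$. By (13),

$$d(k_0+t)\le d(k_0)+(1+4\sqrt2)\epsilon\le d(k_0)+7\epsilon.$$

Since $k_0<M$, this shows that

$$\max_{k<2M}d(k)\le\max_{k<M}d(k)+7\epsilon.$$

Summing over the stages completes the proof. □

If the true run from $z^0$ is admissible, the coordinator may now choose any consistent costs whose run from $z^0$ is admissible. Such costs exist, since the true costs qualify. It then runs ADMM on them without further communication. The primal and dual variables can be recovered as well.

**Corollary 2.** *If the true run is admissible, then a query bound of the same form suffices to compute $z^k$, $x^k$ and the dual variable $-\bar g^k$ to within $6\delta$ for all $k\le K$.*

*Proof:* Before choosing the costs, also query agent $i$ on a $2^j\delta$-net of the ball of radius $2^j$ about $z_i^\circ$, for each $0\le j\le\lceil\log_2\sqrt n\,\rceil$. Each net needs at most $(3/\delta)^p$ points.

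At a point $z_i$ with $|z_i-z_i^\circ|\le\sqrt n$, two consistent proximal maps then differ by at most $2\delta\max\{1,2|z_i-z_i^\circ|\}$. At an admissible state, the root mean square of these differences is at most $5\delta$. The same holds for the maps $\nabla E_{f_i}$. Theorem 2 and nonexpansiveness add at most $\delta$. □

### 5.5. Remark on the Two Criteria

By Lemma 2, the instance of Section 4 is admissible with $z^\circ=0$, so both theorems apply to it. Fix $\delta\le1/(2C)$. Keeping the expected accumulated error below $\delta$ takes at least $K/2$ queries per agent on average. Keeping every state within $\delta$ of the exact run takes a number polylogarithmic in $K$ and $n$.

The policy of Theorem 2 is a statement about information, and we give no efficient implementation. Its exponent has not been optimized, and the bound improves on plain ADMM only for very large $K$.

## 6. Conclusion

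A small accumulated prediction error, which is the quantity controlled in the analysis of STEP-GP and LGP, can require almost all the queries of plain ADMM, even for smooth, strongly convex costs in dimension three. Worst-case savings at that accuracy therefore need a different criterion. Controlling the trajectory is one such criterion. For bounded runs, exact replies and fixed local dimension, it permits a number of queries per agent that is polylogarithmic in both the horizon and the number of agents. We have not determined whether the lower bound holds for $p=2$, or whether the upper bound can be attained with efficient computation.
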